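# Geodesics between convex polygons in constrained unbalanced optimal transport

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Wasserstein–Fisher–Rao (WFR) energy, restricted to paths of measures on the circle with vanishing first moment, defines a geodesic distance between convex curves. It depends on a parameter $\delta$ that weighs creation of mass against transport. We ask whether a geodesic between two polygons consists of polygons, and prove that the answer changes exactly at $\delta=1/2$. For $\delta\ge 1/2$, every geodesic between an $m$-gon and an $n$-gon consists of polygons with $O(m+n)$ sides. For every $\delta<1/2$, there are uniformly non-degenerate octagons and hexagons between which all geodesics need arbitrarily many sides. For $\delta<1/3$, we construct two hexagons between which every geodesic is non-polygonal at every intermediate time.

## 1. Introduction

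Unbalanced optimal transport compares positive measures by allowing mass to be moved, created and destroyed [CPSV18, KMV16, LMS18]. Its dynamic formulation makes it possible to impose constraints along the whole interpolating path. Bauer, Charon, Needham and Nishino developed this idea for affine integral constraints in [BCNN24], and extended it and gave a numerical solver in [NBNC25].

One of their examples is a metric on convex curves [NBNC25, Section 5.3], whose balanced version is due to Charon and Pierron [CP21]. A convex curve is encoded by its length measure, the distribution of its arclength over tangent directions $x\in\mathbb S^1$. Given two such measures and $\delta>0$, one minimizes

$$
\int_0^1\!\!\int_{\mathbb S^1}\frac{|\omega|^2+\delta^2\zeta^2}{2\rho}
\quad\text{subject to}\quad
\partial_t\rho+\nabla\cdot\omega=\zeta,\qquad \int_{\mathbb S^1}x\,d\rho_t(x)=0 . \tag{1.1}
$$

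The last condition keeps every intermediate curve closed.

Polygons correspond to finitely supported measures. Without the closure condition, two finitely supported measures are always joined by a finitely supported geodesic, obtained from a static coupling of their atoms. Closure, however, is a continuum of linear conditions, one for each time, and finitely many particles may be unable to satisfy them optimally. This leads to a question that we have not found in the literature:

> Does a geodesic between two convex polygons consist of polygons, and if so, with how many sides?

### 1.1. Main contributions

**A linear bound for $\delta\ge1/2$.** Theorem 3.1 shows that every geodesic between an $m$-gon and an $n$-gon consists of polygons with at most $C(m+n)$ sides. For $\delta>1/2$ the constant depends only on $\delta$. For $\delta=1/2$ it depends on a lower bound for the ratio of width to perimeter. For nearby polygons we obtain the sharp bound $m+n$.

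**Hexagons with no polygonal geodesic.** For $\delta<1/3$, Theorem 4.1 gives two hexagons such that every geodesic between them has a nonzero absolutely continuous part at each time $0<t<1$.

**Sharpness of the threshold.** For every $\delta<1/2$, Theorem 4.2 shows that the number of sides cannot be bounded in terms of $m$, $n$ and the ratio of width to perimeter, even if one may choose the geodesic.

### 1.2. Relationship to existing literature

Existence of minimizers of (1.1) is proved in [BCNN24]. Both that paper and [NBNC25] leave the further study of this metric to future work. For $\delta=1/2$, Cristinelli and Iglesias [CI26] identify the *unconstrained* WFR distance between length measures with the square root velocity distance between convex loops. They also prove sparsity for linear optimization over WFR balls. Optimal elastic matchings between polygonal curves can be taken piecewise linear [LRK15, BCK+22], again with no closure condition along the path. The sparsity result of [BCF22] for dynamic problems assumes finite-dimensional data, so it does not apply to (1.1).

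Several ingredients of our proofs are known. We use the cone picture of [LMS16, LMS18], the superposition principle of [BCF22] and the scaling property of [LM19]. Particles minimizing an action with a multiplier appear in the theory of generalized incompressible flows [AF09]. Deducing discreteness of an optimal measure from analyticity goes back at least to [Smi71]. Condition (C2) below is a quantitative form of [CI26, Lemma 3.1].

Our counterexamples start from the observation in [LMS16, Section 5.2] that two Dirac masses at a critical distance are joined by infinitely many geodesics. There, diffuse geodesics are optional. We show that closure can force them.

### 1.3. Outline of the paper

Section 2 recalls the Lagrangian form of the problem. Section 3 treats $\delta\ge1/2$ and Section 4 treats $\delta<1/2$. Section 5 lists what remains open.

## 2. Background: Convex Curves and the Cone over the Circle

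### 2.1. The constrained distance between convex curves

We identify $\mathbb R^2$ with $\mathbb C$, write $a\cdot b$ for the real inner product, and write $[x]$ for the unit Dirac mass at $x$.

A measure $\rho\in\mathcal M^+(\mathbb S^1)$ is **closed** if $\int x\,d\rho=0$. By Minkowski's theorem [Sch14, Section 8.2], closed measures not supported on two antipodal points are exactly the length measures of convex curves, taken up to translation. A **polygon with $m$ sides** is a closed measure whose support has exactly $m\ge3$ points. Its **thickness** is its minimal width divided by its perimeter,

$$
\frac1{\rho(\mathbb S^1)}\min_{u\in\mathbb S^1}\int (x\cdot u)_+\,d\rho(x)>0 .
$$

**Definition 2.1.** A **geodesic** between closed measures $\rho_0,\rho_1$ is the weakly continuous path $(\rho_t)$ of a minimizer of (1.1) with these endpoints. Their **distance** is the square root of the minimum.

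Geodesics always exist [BCNN24, Theorem 5.4 and Example 5.5].

### 2.2. Trajectories and plans

Let $\mathfrak C$ be the cone of pairs $(r,x)\in[0,\infty)\times\mathbb S^1$, with $\{r=0\}$ collapsed to the apex. Its distance is

$$
d_{\mathfrak C}^2=r^2+\tilde r^2-2r\tilde r\cos\angle(x,\tilde x),\qquad
\angle(x,\tilde x)=\min\Big\{\frac{\operatorname{dist}_{\mathbb S^1}(x,\tilde x)}{2\delta},\ \pi\Big\}.
$$

The **ray** of $x$ is $\{(r,x):r\ge0\}$. Writing $x=e^{i\theta}$, the coordinate $Z=re^{i\theta/(2\delta)}$ is a local isometry to $\mathbb C$ away from the apex. We call constant speed shortest paths in $\mathfrak C$ **segments**.

A **trajectory** is an absolutely continuous curve $\gamma=(r,x):[0,1]\to\mathfrak C$ with finite action $A(\gamma)=\int_0^1|\dot\gamma|^2dt$. We write $r_0,r_1$ for its end radii and $\xi=r^2x$ for its **edge vector**. Where $r>0$,

$$
|\dot\gamma|^2=\dot r^2+\frac{r^2\dot\theta^2}{4\delta^2}=\dot\xi\cdot B(\xi)^{-1}\dot\xi,
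\qquad B(\xi)=4|\xi|\,\big(x\otimes x+\delta^2\,ix\otimes ix\big). \tag{2.1}
$$

A **plan** is a finite positive measure $\Pi$ on trajectories with $\int(r_0^2+A)\,d\Pi<\infty$. Its path of measures and its **gap** are

$$
\rho^\Pi_t=\int r(t)^2[x(t)]\,d\Pi,\qquad D_\Pi(t)=\int\xi(t)\,d\Pi .
$$

The plan is **closed** if $D_\Pi\equiv0$.

**Proposition 2.2.** *For every plan $\Pi$, the path $\rho^\Pi$ belongs to a solution of the continuity equation with energy at most $2\delta^2\int A\,d\Pi$. Conversely, every finite energy solution has $\rho_t=\rho^\Pi_t$ for a plan such that $2\delta^2\int A\,d\Pi$ equals its energy.*

The first statement is Jensen's inequality. The second is [BCF22, Theorem 1.1], applied in a disc containing $\mathbb S^1$. That theorem writes $\rho_t$ as a mixture of paths $h(t)[x(t)]$ with $\dot x=d\omega/d\rho$ and $\dot h=h\,d\zeta/d\rho$, and we put $r=\sqrt h$.

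Thus geodesics are exactly the paths of **optimal** plans, meaning closed plans of least action with the given endpoints.

Positive scalars act on $\mathfrak C$ by multiplying the radius. Replacing $\gamma$ by $\gamma/c$ while multiplying its weight by $c^2$ changes neither $\rho^\Pi$ nor the total action.

We also need a time-dependent rescaling. Let $\ell(t)>0$ be affine, let $\dot s=c/\ell^2$ with $c>0$, and let $\gamma(t)=\ell(t)\hat\gamma(s(t))$. Expanding (2.1) gives

$$
|\dot\gamma|^2=c\,\dot s\,|\hat\gamma'(s)|^2+\frac{d}{dt}\big(\ell\dot\ell\,\hat r(s)^2\big). \tag{2.2}
$$

Take $\ell=a(1-t)+bt$ and $s=bt/\ell$, with $a,b>0$. This maps closed plans from $\rho_0$ to $\rho_1$ bijectively onto closed plans from $a^2\rho_0$ to $b^2\rho_1$. It changes the action by an increasing affine function. Hence rescaling the endpoints only rescales and reparametrizes the geodesics.

## 3. Polygonal Geodesics for $\delta\ge1/2$

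**Theorem 3.1.** *Let $\delta\ge1/2$ and $w>0$. There are constants $C,\varepsilon_0>0$, depending only on $\delta$ and $w$, with the following property. Let $\rho_0,\rho_1$ be polygons with $m$ and $n$ sides and thickness at least $w$, and let $(\rho_t)$ be any geodesic between them.*

1. *There is $N\le C(m+n)$ such that $\rho_t$ is a polygon with exactly $N$ sides for all $0<t<1$.*
2. *If the rescalings of $\rho_0,\rho_1$ to unit perimeter have distance at most $\varepsilon_0$, then $N\le m+n$.*

*For $\delta>1/2$, the constants do not depend on $w$.*

By (2.2), we may assume that $\rho_0=\sum a_i[x_i]$ and $\rho_1=\sum b_j[y_j]$ have mass one. The proof relies on four intermediate results.

### 3.1. The multiplier of the closure constraint

**Proposition 3.2.** *Let $\Pi$ be optimal, with action $E$. There is $\lambda\in L^\infty([0,1];\mathbb R^2)$ with $\|\lambda\|_\infty\le C_\delta E\le 2C_\delta$ such that $\Pi$ minimizes the integral of*

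$$
A_\lambda(\gamma)=\int_0^1\big(|\dot\gamma|^2-\lambda\cdot\xi\big)\,dt
$$

*among all plans, closed or not, with the same endpoints.*

*Proof.* The closed path $(1-t)^2\rho_0+t^2\rho_1$ shows that $E\le2$. Time reparametrizations preserve closure, so optimality gives $\int|\dot\gamma(t)|^2d\Pi=E$ for a.e. $t$. Therefore $t\mapsto\rho_t(\mathbb S^1)^{1/2}=\|r(t)\|_{L^2(\Pi)}$ is $\sqrt2$-Lipschitz, and

$$
\rho_t(\mathbb S^1)\ge(1-1/\sqrt2)^2 . \tag{3.1}
$$

For $a\in H^1_0([0,1];\mathbb R^2)$ of small supremum norm, let $\gamma^a$ be the trajectory with edge vector $\xi+B(\xi)a$. It has the same endpoints as $\gamma$. Since $B$ is smooth away from $0$ and $1$-homogeneous, (2.1) gives

$$
|\dot\gamma^a|^2=|\dot\gamma|^2+2\dot\xi\cdot\dot a+P(\xi,\dot\xi)\cdot a+O\big(|a|^2|\dot\gamma|^2+|\xi||\dot a|^2\big),
\qquad |P|\le C_\delta|\dot\gamma|^2 . \tag{3.2}
$$

Let $\Sigma$ be a plan with the same endpoints as $\Pi$. For small $\varepsilon>0$ set

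$$
\Pi_\varepsilon=(1-\varepsilon)\Pi+\varepsilon\Sigma,\qquad
G_\varepsilon(t)=\int B(\xi(t))\,d\Pi_\varepsilon,\qquad
a_\varepsilon=-\varepsilon\,G_\varepsilon^{-1}D_\Sigma .
$$

By (3.1), $G_\varepsilon^{-1}$ is bounded in terms of $\delta$. Since $|\dot\xi|\le C_\delta r|\dot\gamma|$, the Cauchy–Schwarz inequality shows that $D_\Sigma\in H_0^1$ and that $G_\varepsilon$ is bounded in $H^1$. Hence $\|a_\varepsilon\|_{H^1}=O(\varepsilon)$.

The image of $\Pi_\varepsilon$ under $\gamma\mapsto\gamma^{a_\varepsilon}$ has gap $\varepsilon D_\Sigma+G_\varepsilon a_\varepsilon=0$, so its action is at least $E$. When we integrate (3.2), the second term contributes $2\varepsilon\int\dot D_\Sigma\cdot\dot a_\varepsilon\,dt=O(\varepsilon^2)$. With $\lambda=G_0^{-1}\int P\,d\Pi$, we obtain

$$
E\le(1-\varepsilon)E+\varepsilon\int A\,d\Sigma-\varepsilon\int_0^1\lambda\cdot D_\Sigma\,dt+O(\varepsilon^2).
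$$

Thus $\int A_\lambda\,d\Sigma\ge E=\int A_\lambda\,d\Pi$. The function $\lambda$ does not depend on $\Sigma$ and satisfies the stated bound. ∎

**Definition 3.3.** Let $K\ge1$ and $0<c\le1/2$. A **$(K,c)$-calibration** consists of a function $\lambda$ with $\|\lambda\|_\infty\le K$ and two finite lists $(x_i,\alpha_i)$, $(y_j,\beta_j)$ in $\mathbb S^1\times(-\infty,K]$, with repetitions allowed, such that:

- **(C1)** Every trajectory from the ray of $x_i$ to the ray of $y_j$ satisfies
$$J(\gamma):=A_\lambda(\gamma)-\alpha_ir_0^2-\beta_jr_1^2\ge0 .$$
- **(C2)** For each $u\in\mathbb S^1$, there is $i$ with $\cos\angle(u,x_i)\ge c$ and $\alpha_i\ge-K$, and there is $j$ with $\cos\angle(u,y_j)\ge c$ and $\beta_j\ge-K$.

A trajectory as in (C1) with $J=0$ and $r\not\equiv0$ is **null of type $(i,j)$**.

**Proposition 3.4.** *The multiplier $\lambda$ and the atoms of $\rho_0,\rho_1$ extend to a $(K,c)$-calibration with $J=0$ $\Pi$-almost everywhere. Here $K$ and $c$ depend only on $\delta$ if $\delta>1/2$, and only on $w$ if $\delta=1/2$.*

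*Proof.* Let $\mathcal V(a',b')$ be the infimum of $\int A_\lambda\,d\Sigma$ over plans from $\sum a_i'[x_i]$ to $\sum b_j'[y_j]$. On the nonnegative orthant, $\mathcal V$ is convex, positively homogeneous and less than $+\infty$. It takes the finite value $E$ at the interior point $(a,b)$, so it has a subgradient $(\alpha,\beta)$ there. By homogeneity,

$$
\mathcal V(a',b')\ge\sum a_i'\alpha_i+\sum b_j'\beta_j ,
$$

with equality at $(a,b)$. Plans with a single trajectory give (C1), and the equality gives $\int J\,d\Pi=0$.

Testing (C1) on radial segments to and from the apex gives $\alpha_i,\beta_j\le K_0:=1+2C_\delta$. Moreover,

$$
\sum a_i(K_0-\alpha_i)+\sum b_j(K_0-\beta_j)=2K_0-E\le2K_0 . \tag{3.3}
$$

We claim that, for a suitable $c$, both $\rho=\rho_0$ and $\rho=\rho_1$ satisfy

$$
\rho\{x:\cos\angle(u,x)\ge c\}\ge c\qquad\text{for all }u .
$$

If $\delta=1/2$, then $\cos\angle(u,x)=u\cdot x$, and $c=w/2$ works by the definition of thickness. If $\delta>1/2$, fix $\psi$ with $\pi/2<\psi<\min(\pi,\pi\delta)$, and let $\mu$ be the mass within distance $\psi$ of $u$. Closure gives $0\le\mu+(1-\mu)\cos\psi$, so $\mu\ge|\cos\psi|/2$. On this arc, $\cos\angle(u,x)\ge\cos(\psi/(2\delta))>0$. This proves the claim.

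The claim and (3.3) give (C2) with $K=2K_0/c$. ∎

### 3.2. Counting null trajectories

**Proposition 3.5.** *Null trajectories of a $(K,c)$-calibration never meet the apex. Put $p=\dot r/r$ and $v=\dot\theta/(2\delta)$. Up to scaling, the null trajectories of type $(i,j)$ correspond exactly to the solutions on $[0,1]$ of*

$$
\dot\theta=2\delta v,\qquad
\dot p=v^2-p^2-\lambda\cdot(\cos\theta,\sin\theta),\qquad
\dot v=-2pv-\delta\,\lambda\cdot(-\sin\theta,\cos\theta) \tag{3.4}
$$

*with*

$$
x(0)=x_i,\quad p(0)=-\alpha_i,\quad x(1)=y_j,\quad p(1)=\beta_j. \tag{3.5}
$$

*All these solutions satisfy $|p|,|v|\le C_0$, where $C_0=C_0(\delta,K,c)$.*

*Proof.* Let $\gamma$ be null, and put $h_0=c^2/(10K)$. Fix $t_2\in[0,1]$, and let $t_1$ maximize $r$ on $[t_2-h_0,t_2]\cap[0,1]$. Write $R=r(t_1)$, $\eta=r(t_2)$ and $h=t_2-t_1$. We show that

$$
\eta\ge c^2R/4 . \tag{3.6}
$$

We may assume $R,h>0$. Choose $j'$ by (C2) for $u=x(t_1)$, and split $\gamma$ into two trajectories:

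- $\gamma^-$ follows $\gamma$ until $t_1$, follows a segment to reach $(cR,y_{j'})$ at $t_2$, and then stays there.
- $\gamma^+$ stays at the apex until $t_1$, follows a segment to reach $\gamma(t_2)$ at $t_2$, and then follows $\gamma$.

On $[t_1,t_2]$, the kinetic action of $\gamma^-$ is at most $(1-c^2)R^2/h$. That of $\gamma^+$ is $\eta^2/h$, and that of $\gamma$ is at least $(R-\eta)^2/h$.

Five other terms remain in $J(\gamma^-)+J(\gamma^+)-J(\gamma)$: the three $\lambda$-terms on $[t_1,t_2]$, the $\lambda$-term of $\gamma^-$ on $[t_2,1]$, and $-\beta_{j'}c^2R^2$. Each is at most $KR^2$. By (C1),

$$
0\le\frac{2R\eta-c^2R^2}{h}+5KR^2 ,
$$

which proves (3.6). The same argument applies with time reversed. Iterating over intervals of length $h_0$ gives $\max r\le C\min r$, and in particular $r>0$.

So $\gamma$ minimizes $J$ in the smooth part of the cone, with free end radii. Its Euler–Lagrange equations and natural boundary conditions are (3.4) and (3.5). For the coordinate $Z$ we have $\dot Z/Z=p+iv$, and (3.4) gives $|\ddot Z|\le(1+\delta)K|Z|$. Also, $J=0$ gives $\int|\dot Z|^2dt\le3K\max r^2$. Hence $\max|\dot Z|\le C\min r$, which bounds $p$ and $v$.

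Conversely, along a solution of (3.4) one has $\frac d{dt}(r^2p)=|\dot\gamma|^2-\lambda\cdot\xi$. So (3.5) implies $J=0$. ∎

**Proposition 3.6.** *There are $N_0$ and $\lambda_0>0$, depending only on $\delta,K,c$, such that every $(K,c)$-calibration has at most $N_0$ null trajectories of each type, up to scaling. If $\|\lambda\|_\infty\le\lambda_0$, a null trajectory is determined up to scaling by its type and by $\theta(1)-\theta(0)$.*

*Proof.* Suppose that one of the assertions fails along a sequence of calibrations indexed by $k$. We may assume that it fails for the type $(1,1)$.

*A limit calibration.* Condition (C2) provides two covers of the circle by arcs of length at least $2\pi/3$. A minimal subcover covers each point at most twice, so it has at most six arcs. We may therefore reduce each list to seven entries, including the first.

All retained $\alpha_i^k,\beta_j^k$ are bounded, the first ones by Proposition 3.5. Along a subsequence the lists converge, and $\lambda^k\to\lambda$ weakly-$*$. The limit satisfies (C2). To check (C1), rotate a test trajectory through an angle that is affine in $t$ and tends to zero, so that it is admissible for the $k$th calibration, and pass to the limit. Thus the limit is a $(K,c)$-calibration.

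*Shooting.* Solve (3.4) for the $k$th data, with the initial conditions in (3.5) and $v(0)=v_0$. Put

$$
\Psi^k(v_0)=\big(e^{i\theta(1)}-y_1^k,\ p(1)-\beta_1^k\big),
$$

and define $\Psi$ likewise for the limit data. Let $O\subset\mathbb R$ be the open set of $v_0$ for which the limit solution exists on $[0,1]$.

The right side of (3.4) is entire in $(\theta,p,v)$ and affine in $\lambda$. For such systems, solutions depend holomorphically on the initial data and continuously on bounded $\lambda$ in the weak-$*$ topology. Thus each point of $O$ has a complex neighbourhood on which $\Psi^k$ is holomorphic for large $k$ and converges uniformly to $\Psi$.

*First assertion.* Suppose that the number of real zeros of $\Psi^k$ tends to infinity. They lie in $[-C_0,C_0]$, so there is a point $v_*$ each of whose neighbourhoods contains unboundedly many of them. The corresponding solutions are uniformly bounded, so $v_*\in O$.

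By Hurwitz's theorem, both components of $\Psi$ vanish near $v_*$. They therefore vanish on the whole component $I$ of $O$ containing $v_*$. By Proposition 3.5 for the limit calibration, every solution with $v_0\in I$ satisfies $|p|,|v|\le C_0$. Hence $I$ is bounded, and the solutions at its endpoints also exist on $[0,1]$. This is impossible for a component of the open set $O$.

*Second assertion.* Now $\|\lambda^k\|_\infty\to0$, so $\lambda=0$. Test (C1) on the segment from $(1,x_1)$ to $(\sigma,y_j)$, with $j$ given by (C2) for $u=x_1$. This gives

$$
0\le1-\alpha_1-2c\sigma+(1+K)\sigma^2\qquad\text{for all }\sigma>0,
$$

so $\alpha_1<1$. The limit solutions are the lines $Z(t)=Z(0)\big(1+t(-\alpha_1+iv_0)\big)$. Thus $O=\mathbb R$, and

$$
\theta(1)-\theta(0)=2\delta\arctan\frac{v_0}{1-\alpha_1}
$$

has positive derivative in $v_0$. For large $k$, the corresponding function of the $k$th system is strictly increasing on $[-C_0,C_0]$. This is a contradiction. ∎

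*Proof of Theorem 3.1.* Lift the geodesic to an optimal plan, and take the calibration of Proposition 3.4.

Suppose that two null trajectories have the same direction at a time $0<t<1$. Scale them so that they meet there, and exchange their tails. The two new values of $J$ are nonnegative and sum to zero, so both new trajectories are null. By Proposition 3.5 they are $C^1$. Uniqueness for (3.4) then shows that the two scaled trajectories coincide.

Consequently, the lifts $\theta:[0,1]\to\mathbb R$ of null trajectories are totally ordered. Number the lifts of the $x_i$ increasingly by $\mathbb Z$, and do the same for the $y_j$. The index pairs of the endpoints $(\theta(0),\theta(1))$ form a chain in $\mathbb Z^2$, invariant under translation by $(m,n)$. The sum of the two indices is injective on a chain, so there are at most $m+n$ pairs modulo this translation.

By Proposition 3.6, each pair carries at most $N_0$ null trajectories up to scaling. It carries at most one if $C_\delta E\le\lambda_0$. Since the plan is concentrated on $\{J=0\}$,

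$$
\rho_t=\sum_{l=1}^N r_l(t)^2\,[x_l(t)]
$$

for null trajectories $(r_l,x_l)$, with $N$ bounded as claimed. The radii are positive, and the directions are distinct for $0<t<1$. Finally, $N\ge m\ge3$. ∎

**Remark 3.7.** The bound $m+n$ is attained. Take a regular $n$-gon and its rotation by $\pi/n$, and send half of each atom along a segment to each of its two neighbours. This plan is closed by symmetry and has $2n$ sides. It is optimal, since (C1) holds and $J$ vanishes on the plan for $\lambda=0$ and $\alpha_i=\beta_j=1-\cos\frac{\pi}{2\delta n}$. At unit perimeter, the distance tends to zero as $n\to\infty$.

## 4. Non-Polygonal and Many-Sided Geodesics for $\delta<1/2$

**Theorem 4.1.** *For every $0<\delta<1/3$, there are two convex hexagons with the following property. For every geodesic $(\rho_t)$ between them and every $0<t<1$, the absolutely continuous part of $\rho_t$ has positive density on a set of length at least $\pi\delta$.*

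**Theorem 4.2.** *For every $0<\delta<1/2$, there is $w>0$ with the following property. For every $N$, there are an octagon and a hexagon, both of thickness at least $w$, such that every geodesic between them has more than $N$ points in the support of $\rho_{1/2}$.*

Both proofs use the same configuration of directions.

### 4.1. Critical pairs of polygons

Let $\nu\in\{2,3\}$, $\delta<1/\nu$ and $\varpi=e^{2\pi i/\nu}$. Indices $j$ run over $0,\dots,\nu-1$. Fix $0<\varepsilon<\min(\pi\delta,\ \pi/\nu-\pi\delta)$ and put

$$
y=e^{i\pi\delta},\qquad x_*=e^{i(2\pi\delta+\varepsilon)},\qquad y_*=e^{i(\pi\delta+2\varepsilon)},\qquad
\varphi=-\frac{\pi\delta-\varepsilon}{2\delta}\in\Big(-\frac\pi2,0\Big).
$$

Let $U$ and $V$ be the open arcs with angles in $(2\pi\delta+2\varepsilon,\,2\pi/\nu)$ and $(\pi\delta,\,\pi\delta+\varepsilon)$, respectively. Let $q_0=2$, and $q_j=1$ for $j\ne0$.

A pair of polygons is **critical** if:

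- the atoms of $\rho_0$ lie in $\bigcup_j\varpi^j(\{1,x_*\}\cup U)$, with mass $1/q_j$ at $\varpi^jx_*$;
- the atoms of $\rho_1$ lie in $\bigcup_j\varpi^j(\{y,y_*\}\cup V)$, with mass $q_j$ at $\varpi^jy_*$.

The angle $\angle$ between an atom of $\rho_0$ and an atom of $\rho_1$ equals $\pi/2$ for the pairs $(\varpi^j,\varpi^jy)$. It equals $|\varphi|$ for the pairs $(\varpi^jx_*,\varpi^jy_*)$, and it exceeds $\pi/2$ for all other pairs.

Set $\alpha=1-q_j\cos\varphi$ at $\varpi^jx_*$ and $\beta=1-q_j^{-1}\cos\varphi$ at $\varpi^jy_*$. At all other atoms set $\alpha=\beta=1$. For a trajectory between the rays of two atoms, let

$$
\begin{aligned}
J(\gamma)&=A(\gamma)-\alpha r_0^2-\beta r_1^2\\
&=\big(A(\gamma)-d_{\mathfrak C}^2(\gamma(0),\gamma(1))\big)+(1-\alpha)r_0^2+(1-\beta)r_1^2-2r_0r_1\cos\angle .
\end{aligned} \tag{4.1}
$$

Then $J\ge0$. Among plans with given endpoints, minimizing the action is the same as minimizing $\int J\,d\Pi$. The nontrivial zeros of $J$ are the following segments:

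- **(i)** radial segments to or from the apex, at atoms other than $\varpi^jx_*$ and $\varpi^jy_*$;
- **(ii)** segments from $(r,\varpi^jx_*)$ to $(q_jr,\varpi^jy_*)$;
- **(iii)** segments from $(r,\varpi^j)$ to $(qr,\varpi^jy)$, with *any* $q>0$.

Call a plan **null** if $J=0$ almost everywhere and its final measure has mass $q_j$ at each $\varpi^jy_*$. For a null plan, let $f_j$ be the distribution of $q$ over the $j$th family (iii), weighted by $r_0r_1$. This family uses initial mass $\int q^{-1}df_j$ and final mass $\int q\,df_j$. Any positive measures $f_j$ for which these masses are available can be realized, with the remaining mass carried by (i).

For $0<|\psi|\le\pi/2$ and $u\ge0$, define

$$
k_\psi(u)=(1+e^{i\psi}u)^{1+\delta}(1+e^{-i\psi}u)^{1-\delta}-1-e^{2i\delta\psi}u^2 .
$$

This function vanishes at $0$, and at infinity it has a convergent expansion in $u,1,u^{-1},\dots$. In particular, $k_\psi'$ is bounded. For a complex measure $f$ on $(0,\infty)$ with $\int(q+q^{-1})\,d|f|<\infty$, put

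$$
\mathcal D_f(s)=\int\frac{k_{\pi/2}(qs)}q\,df(q)+x_*\Big(\frac{k_\varphi(2s)}2-k_\varphi(s)\Big),
\qquad \hat f(z)=\int q^z\,df(q).
$$

From now on, $s=t/(1-t)$.

**Proposition 4.3.** *The gap of a null plan is*

$$
D(t)=(1-t)^2D(0)+t^2D(1)+(1-t)^2\,\mathcal D_f(s),\qquad f=\sum_j\varpi^jf_j .
$$

*Proof.* A segment with $r_1=qr_0$ and signed cone angle $\psi$ is $Z(t)=Z(0)(1-t)(1+e^{i\psi}qs)$. Since $\xi=|Z|^2e^{2i\delta\arg Z}$,

$$
\xi(t)-(1-t)^2\xi(0)-t^2\xi(1)=(1-t)^2\,r_0r_1\,x(0)\,\frac{k_\psi(qs)}q .
$$

For type (i), the left side vanishes. The $j$th family (ii) has total weight $\int r_0r_1=\int r_1^2/q_j=1$. Summing over all families and using $\sum_j\varpi^j=0$ gives the formula. ∎

### 4.2. Inverting the gap

For $|\operatorname{Re}z|<2$, let $M_\psi(z)=\int_0^\infty u^{1-z}k_\psi'''(u)\,du$. The integral converges absolutely. Fubini's theorem gives, for $|\operatorname{Re}z|\le1$,

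$$
\int_0^\infty s^{1-z}\mathcal D_f'''(s)\,ds=M_{\pi/2}(z)\hat f(z)+x_*(2^z-1)M_\varphi(z). \tag{4.2}
$$

**Proposition 4.4.** *On the strip $|\operatorname{Re}z|\le1$, the functions $M_{\pi/2}$ and $M_\varphi$ have no zeros. The quotient $M_\varphi/M_{\pi/2}$ and its derivative are $O(e^{-\eta|\operatorname{Im}z|})$ there, for some $\eta>0$.*

*Proof.* Put $P_\pm=1+e^{\pm i\psi}u$. Direct differentiation and Euler's beta integral give

$$
k_\psi'''(u)=8i\delta(1-\delta^2)\sin^3\psi\;P_+^{\delta-2}P_-^{-\delta-2}
=c_\psi\int_0^1\frac{\sigma^{1-\delta}(1-\sigma)^{1+\delta}}{(\sigma P_++(1-\sigma)P_-)^4}\,d\sigma .
$$

Here and below, $c_\psi$ is a nonzero constant that may change from line to line.

The point $\sigma e^{i\psi}+(1-\sigma)e^{-i\psi}$ runs along a chord of the unit circle. Deform this chord to the arc $e^{i\chi}$, $|\chi|\le|\psi|$. The pole $-1/u$ is not crossed. On the arc,

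$$
\sigma=e^{i(\chi-\psi)/2}\,\frac{\sin\frac{\psi+\chi}2}{\sin\psi},\qquad
1-\sigma=e^{i(\chi+\psi)/2}\,\frac{\sin\frac{\psi-\chi}2}{\sin\psi},\qquad
d\sigma=\frac{e^{i\chi}\,d\chi}{2\sin\psi}.
$$

With $W_\psi(\chi)=|\sin\frac{\psi+\chi}2|^{1-\delta}\,|\sin\frac{\psi-\chi}2|^{1+\delta}$, this yields

$$
k_\psi'''(u)=c_\psi\int_{-|\psi|}^{|\psi|}\frac{e^{2i\chi}\,W_\psi(\chi)}{(1+e^{i\chi}u)^4}\,d\chi .
$$

A second beta integral, now in $u$, gives

$$
M_\psi(z)=c_\psi\,\Gamma(2-z)\Gamma(2+z)\,\Phi_\psi(z),\qquad
\Phi_\psi(z)=\int_{-|\psi|}^{|\psi|}e^{iz\chi}\,W_\psi(\chi)\,d\chi .
$$

Let $\tau=\operatorname{Im}z$. On the strip, $\operatorname{Re}e^{iz\chi}\ge e^{-\tau\chi}\cos\chi$. Hence $\operatorname{Re}\Phi_\psi>0$, and for every $b<\pi/2$ we have $|\Phi_{\pi/2}|\ge c_be^{b|\tau|}$ with $c_b>0$. Also $|\Phi_\psi|+|\Phi_\psi'|\le Ce^{|\psi||\tau|}$. Choosing $b$ with $2b>|\varphi|+\pi/2$ proves both decay estimates. ∎

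*Proof of Theorem 4.1.* Take $\nu=3$, and define

$$
F(z)=-x_*(2^z-1)\frac{M_\varphi(z)}{M_{\pi/2}(z)},\qquad
h(q)=\frac1{2\pi}\int_{\mathbb R}F(\sigma+i\tau)\,q^{-\sigma-i\tau}\,d\tau .
$$

By Proposition 4.4, $h$ does not depend on $\sigma\in[-1,1]$, is real analytic, and is not identically zero. As functions of $\log q$, both $qh$ and $q^{-1}h$ are Fourier transforms of $H^1$ functions, so they are integrable. Thus $df=h\,dq/q$ satisfies $\int(q+q^{-1})\,d|f|<\infty$, and $\hat f=F$.

By (4.2) and Fourier uniqueness, $\mathcal D_f'''=0$. Since $|\mathcal D_f(s)|\le Cs$, the function $\mathcal D_f$ is linear. Its slope is $k_{\pi/2}'(0)F(0)=0$. Hence $\mathcal D_f=0$.

Define positive measures

$$
df_j=\tfrac23\big(|h|+\operatorname{Re}(\varpi^{-j}h)\big)\,\frac{dq}q .
$$

The identity $\sum_j\varpi^j\operatorname{Re}(\varpi^{-j}a)=\frac32a$ shows that $\sum_j\varpi^jf_j=f$. It also shows that the following measures are closed:

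$$
\begin{aligned}
\rho_0&=\sum_j\Big(\big(R+\tfrac13\operatorname{Re}(\varpi^{-j}x_*)\big)[\varpi^j]+q_j^{-1}[\varpi^jx_*]\Big),\\
\rho_1&=\sum_j\Big(\big(R-\tfrac23\operatorname{Re}(\varpi^{-j}y_*/y)\big)[\varpi^jy]+q_j[\varpi^jy_*]\Big).
\end{aligned}
$$

For large $R$, they form a critical pair of hexagons with enough mass to realize the $f_j$. By Proposition 4.3, the resulting null plan is closed.

It follows that every optimal plan between these hexagons has $\int J\,d\Pi=0$, and so is null. Let $\tilde f_j$ be its measures, and let $\tilde f=\sum\varpi^j\tilde f_j$. Closure gives $\mathcal D_{\tilde f}=0$. By (4.2) and Proposition 4.4, the transform of $\tilde f$ is $F$, so $\tilde f=f$.

Since $h\ne0$ almost everywhere, for a.e. $q$ at least one $\tilde f_j$ has positive Lebesgue density at $q$. At time $0<t<1$, the corresponding segment has direction $\varpi^je^{2i\delta\arctan(qs)}$. These three maps are diffeomorphisms from $(0,\infty)$ onto disjoint arcs of length $\pi\delta$, and they differ by rotations. The theorem follows. ∎

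**Remark 4.5.** Taking all $f_j=0$ gives an unconstrained geodesic between these hexagons with nine atoms and the same energy. So closure costs nothing in this example, yet it excludes every finitely supported minimizer.

### 4.3. Unbounded number of sides

With only two families (iii), the measure $f=f_0-f_1$ is real, and we no longer try to close the gap exactly. We add four long edges that absorb the remaining gap at a small quadratic cost. We then show that no $f$ with $N$ atoms can make this cost nearly minimal.

*Proof of Theorem 4.2.* Take $\nu=2$. For distinct $u_1,u_2\in U$, to be chosen below, put

$$
\mathcal U=\{\pm u_1,\pm u_2\},\qquad G=\sum_{u\in\mathcal U}B(u),\qquad
Q(f)=\int_0^\infty\mathcal D_f'\cdot G^{-1}\mathcal D_f'\,ds .
$$

Let $Q_\infty$ be the infimum of $Q$ over real measures $f$ with compact support in $(0,\infty)$. Let $Q_N$ be the infimum over real measures supported on at most $N$ points.

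**Step 1: for suitable $u_1,u_2$, we have $Q_N>Q_\infty$ for every $N$.**

For compactly supported $f$, the expansion of $k_\psi$ at infinity gives

$$
\mathcal D_f'(s)=-2i\delta y\,\hat f(0)+O(s^{-2}),\qquad \mathcal D_f''(s)=O(s^{-3}).
$$

So $Q(f)$ is finite exactly when $\hat f(0)=0$, and in that case $\mathcal D_f$ is bounded.

Let $z=-\frac12+i\tau$. Regard $k_{\pi/2}$ and $\mathcal D_0$ (the function $\mathcal D_f$ for $f=0$) as $\mathbb R^2$-valued. To each real component $g$, apply

$$
g\mapsto\frac1{\sqrt{2\pi}\,z(z-1)}\int_0^\infty s^{1-z}g'''(s)\,ds .
$$

This gives continuous vectors $\mathbf m(\tau),\mathbf n(\tau)\in\mathbb C^2$, which are conjugated when $\tau$ changes sign. Their Euclidean norms satisfy

$$
|\mathbf m|^2=\frac{|M_{\pi/2}(z)|^2+|M_{\pi/2}(\bar z)|^2}{4\pi|z(z-1)|^2},\qquad
|\mathbf n|^2=|2^z-1|^2\,\frac{|M_\varphi(z)|^2+|M_\varphi(\bar z)|^2}{4\pi|z(z-1)|^2}.
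$$

The vector $\mathbf m$ is bounded. By Proposition 4.4, neither vector vanishes, and $|\mathbf n|/|\mathbf m|$ decays exponentially.

Equip $\mathbb C^2$ with the Hermitian product $\langle\cdot,\cdot\rangle$ defined by $G^{-1}$. If $\hat f(0)=0$, two integrations by parts and the Mellin–Plancherel formula give

$$
Q(f)=\int_{\mathbb R}\|\hat f(z)\,\mathbf m+\mathbf n\|^2d\tau
=Q_*+\int_{\mathbb R}|\hat f(z)-F_*(\tau)|^2\,\|\mathbf m\|^2d\tau, \tag{4.3}
$$

where $F_*=-\langle\mathbf n,\mathbf m\rangle/\|\mathbf m\|^2$ and $Q_*$ does not depend on $f$. The function $F_*$ decays exponentially and is the Fourier transform of a real $L^2$ function.

The vectors $\mathbf m(0),\mathbf n(0)$ are real and nonzero. Since $\delta\ne1$, the function $u\mapsto\mathbf m(0)\cdot B(u)^{-1}\mathbf n(0)$ is a nonconstant trigonometric polynomial. Choose $u_1\in U$ where it is nonzero, and choose $u_2$ close to $u_1$. Then $F_*(0)\ne0$.

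For $df=q^{1/2}\phi(\log q)\,dq/q$ with real $\phi\in C_c^\infty(\mathbb R)$, we have

$$
\hat f(z)=\int e^{i\tau\sigma}\phi(\sigma)\,d\sigma,\qquad \hat f(0)=\int e^{\sigma/2}\phi(\sigma)\,d\sigma .
$$

The second functional is unbounded for the $L^2$ norm, so its kernel is dense in $L^2$. By (4.3), $Q_\infty=Q_*$.

Suppose that $Q_N=Q_*$. By (4.3), $F_*$ is then a limit in $L^2_{\rm loc}$ of exponential sums $F_k$ with at most $N$ terms. The $N+1$ translates $F_k(\cdot+l)$, $0\le l\le N$, are linearly dependent. Normalizing the coefficients and passing to the limit gives

$$
\sum_{l=0}^Nc_lF_*(\cdot+l)=0,\qquad (c_l)\ne0 .
$$

Thus the Fourier transform of $F_*\in L^2$ vanishes outside the zero set of a nonzero trigonometric polynomial. Hence $F_*=0$, a contradiction.

**Step 2: the polygons and an upper bound.**

Fix $\tilde y\in V$. Choose a closed measure $\bar\rho_0$ with mass $1/q_j$ at $(-1)^jx_*$ and all other mass in $\{\pm1,\pm u_1\}$. Choose a closed measure $\bar\rho_1$ with mass $q_j$ at $(-1)^jy_*$ and all other mass in $\{\pm y,\pm\tilde y\}$. These exist because $(1,u_1)$ and $(y,\tilde y)$ are bases of $\mathbb R^2$. Put

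$$
\rho_0=\bar\rho_0+R\big([1]+[-1]\big)+L\sum_{u\in\mathcal U}[u],\qquad
\rho_1=\bar\rho_1+R\big([y]+[-y]+[\tilde y]+[-\tilde y]\big).
$$

This is a critical pair, consisting of an octagon and a hexagon. Let $2w$ be the smaller thickness of the two rhombi that multiply $L$ in $\rho_0$ and $R$ in $\rho_1$. It does not depend on $N$. If $R$ is large and then $L$ is large, both polygons have thickness at least $w$.

Given $N$, use Step 1 to fix a real, compactly supported $f$ with $Q(f)<Q_N$. Fix a large $R\ge\int(q+q^{-1})\,d|f|$. There is a null plan from $\rho_0-L\sum_{\mathcal U}[u]$ to $\rho_1$ with $f_0=f^+$ and $f_1=f^-$. Its gap is $(1-t)^2\mathcal D_f(s)$.

Add four trajectories $\gamma_u(t)=(1-t)\hat\gamma_u(s)$, $u\in\mathcal U$, where $\hat\gamma_u$ has edge vector

$$
\hat\xi_u(s)=Lu-B(u)G^{-1}\mathcal D_f(s).
$$

These vectors sum to $-\mathcal D_f$, so we obtain a closed plan from $\rho_0$ to $\rho_1$.

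For any trajectory $\gamma(t)=(1-t)\hat\gamma(s)$ and $T=S/(1+S)$, identity (2.2) reads

$$
\int_0^T|\dot\gamma|^2dt=\int_0^S|\hat\gamma'|^2ds+r_0^2-\frac{r(T)^2}{1-T}. \tag{4.4}
$$

Since $\hat\xi_u$ is bounded, it gives $J(\gamma_u)=\int_0^\infty|\hat\gamma_u'|^2ds$. By (2.1), the four values sum to $(1+o(1))Q(f)/L$. Hence any optimal plans $\Pi_L$ satisfy

$$
\limsup_{L\to\infty}\,L\int J\,d\Pi_L\le Q(f)<Q_N . \tag{4.5}
$$

**Step 3: a lower bound for geodesics with few sides.**

Suppose that, along a sequence $L\to\infty$, there are optimal plans $\Pi_L$ whose measures at time $1/2$ are supported on at most $N$ points.

Write $\Pi_L=\Pi_L^1+\Pi_L^2$, where $\Pi_L^1$ is the restriction to the trajectories with

$$
r_0>0,\qquad x(0)\in\mathcal U,\qquad J\le L^{-1/2}r_0^2 .
$$

By (4.5), the other trajectories starting in $\mathcal U$ have total initial mass $O(L^{-1/2})$. By (4.1), trajectories starting in $\mathcal U$ satisfy $J\ge c\,r_0r_1$ for a fixed $c>0$. For $\Pi_L^1$ this gives

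$$
r_1\le c^{-1}L^{-1/2}r_0,\qquad r_1^2\le c^{-2}L^{-1/2}J .
$$

In particular, the final mass of $\Pi_L^1$ tends to zero.

The plans $\Pi_L^2$ have bounded initial and final masses. Since $A\le J+r_0^2+r_1^2$, they also have bounded action. Discard the constant trajectory at the apex, and rescale the others so that $r_0^2+A=1$. The plans then have bounded total weight on the compact set $\{r_0^2+A\le1\}\subset C([0,1];\mathfrak C)$. A subsequence converges weakly to a plan $\Pi^2$ with final measure $\rho_1$. By lower semicontinuity of $J$, this plan is null.

Its measure at time $1/2$ is a weak limit of measures supported on at most $N$ points, so it has the same property. Different pairs $(j,q)$ in (iii) give different directions at that time. Thus the real measure $g$ associated with $\Pi^2$ by Proposition 4.3 is supported on at most $N$ points.

Write $\gamma(t)=(1-t)\hat\gamma(s)$ as before, and fix $S$ and $T=S/(1+S)$. Since $\Pi_L$ is closed, Proposition 4.3 gives

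$$
\int\hat\xi(s)\,d\Pi_L^1\longrightarrow-D_{\Pi^2}(0)-\mathcal D_g(s)\qquad\text{boundedly on }[0,S]. \tag{4.6}
$$

After scaling to $r_0=1$, the trajectories of $\Pi_L^1$ satisfy $A\le1+o(1)$ and $r_1=o(1)$, uniformly. The only trajectory from $(1,u)$ to the apex with $A\le1$ is the radial segment. By compactness,

$$
\hat\xi(s)=r_0^2\,\big(x(0)+o(1)\big)
$$

uniformly on $[0,S]$ and over these trajectories. This has two consequences for large $L$.

First, $\int B(\hat\xi)\,d\Pi_L^1=L(G+o(1))$ uniformly on $[0,S]$.

Second, $x(T)$ has angle $\angle\ge\pi/2$ with every atom of $\rho_1$. Therefore $\int_T^1|\dot\gamma|^2dt\ge(r(T)^2+r_1^2)/(1-T)$. Together with (4.4) and $\beta\le1$, this yields

$$
J(\gamma)\ge\int_0^S|\hat\gamma'|^2ds .
$$

Let $a\in C_c^1((0,S);\mathbb R^2)$. By (2.1),

$$
L\,|\hat\gamma'|^2\ge2a\cdot\hat\xi'-L^{-1}a\cdot B(\hat\xi)a .
$$

Integrate this against $\Pi_L^1$, integrate by parts in $s$, and use (4.6). We obtain

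$$
\liminf\,L\int J\,d\Pi_L\ge\int_0^S\big(-2a\cdot\mathcal D_g'-a\cdot Ga\big)\,ds .
$$

The supremum of the right side over $a$ and $S$ is $Q(g)\ge Q_N$. This contradicts (4.5). Hence, for all large $L$, the pair $(\rho_0,\rho_1)$ has the required property. ∎

**Corollary 4.6.** *For $\delta>0$, the following are equivalent.*

1. *$\delta\ge1/2$.*
2. *Every geodesic between two convex polygons consists of polygons.*
3. *For all $m,n,w$, there is $N$ such that any $m$-gon and $n$-gon of thickness at least $w$ are joined by some geodesic of polygons with at most $N$ sides.*

*Proof.* Theorem 3.1 shows that (1) implies (2) and (3). Theorem 4.2 shows that (3) implies (1).

If $\delta<1/2$, take $\nu=2$ and the rhombi with unit atoms at $\pm1,\pm u_1$ and at $\pm y,\pm\tilde y$. Formula (4.1) applies with $\alpha=\beta=1$. Use segments (i) and (iii), with $f_0=f_1$ a small, nonzero, absolutely continuous measure of compact support. This plan has $J=0$ and is closed by central symmetry. So it is optimal, and (2) fails. ∎

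## 5. Conclusions, Future Work and Limitations

The value $\delta=1/2$, at which the cone is the Euclidean plane, separates two behaviours of the constrained WFR metric on convex curves. At or above it, every geodesic between polygons is carried by finitely many solutions of (3.4). This suggests particle methods as a complement to the grid-based solver of [NBNC25]. Below it, no number of particles chosen from the side counts and thickness alone represents geodesics exactly.

Some questions remain open. For $1/3\le\delta<1/2$, we have shown that the required number of sides is unbounded, but we have not decided whether some polygonal geodesic always exists. The constant in Theorem 3.1 comes from compactness and is not explicit, and we do not know whether $m+n$ sides suffice for distant polygons. Finally, the examples of Section 4 use sides whose directions differ by exactly $\pi\delta$, so they leave open the behaviour of generic polygons for small $\delta$.
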